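# Shuffle Once: Distributed Submodular Cover on a Reused Random Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a massive dataset be shuffled in order to summarize it? The DISCOVER algorithm for submodular cover repeatedly calls a distributed greedy routine, which is a constant-factor approximation on a fresh random partition. If the data is partitioned only once, every later call optimizes a function that depends on that partition. We show that the effect of this dependence is decided by what the coordinator remembers. If it discards the elements it does not select, one shuffle fails: with a constant progress threshold and $m$ machines, DISCOVER can return $\Omega(m)$ times the optimum on instances where sequential greedy is within $O(\log m)$. If it keeps them, one shuffle serves for any number of rounds. For quota $Q$, we obtain the guarantee of sequential greedy, up to a factor $1+\epsilon$, in $O(\epsilon^{-2}\log Q)$ rounds. After the shuffle, the bounds on rounds and message sizes depend neither on $m$ nor on the size of the dataset.

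## 1 Introduction

Many summarization tasks ask for a smallest subset whose submodular utility reaches a quota $Q$. Sequential greedy solves this problem within a logarithmic factor [2], but selects one element at a time. Mirzasoleiman, Karbasi, Badanidiyuru and Krause [1] introduced DISCOVER, which selects whole batches by calling the distributed routine GREEDI [3]. On arbitrary partitions, their guarantee loses a factor $\sqrt{\min(m,k)}$, where $k$ is the size of an optimal cover.

Random partitions remove this loss from a single call [4, 5]. The authors of [1] therefore suggest redistributing the data before every call. In their own large-scale experiment, however, the data is distributed at random once. This is the natural thing to do, since a shuffle moves the entire dataset and a round moves only a few candidates. *Does one shuffle keep its value throughout the run?*

In this paper, we show that it does not for DISCOVER, and that it does after one small change. The partial solution can record where the useful elements are stored, and this record can later steer each machine away from its own useful element. The remedy is for the coordinator to keep every element it has received. We call the resulting algorithm RECOVER. It requires no extra messages and no change to the machines.

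Even with this change, the partition does not remain uniform given the history. Our analysis measures the loss of uniformity by a single quantity. We prove that this quantity controls the progress of a round on *every* partition, and that it is a supermartingale on a random one.

## 2 Background and Related Work

Barbosa et al. [4] and Mirrokni and Zadimoghaddam [5] analyzed one call of GREEDI on a random partition. We use their observation that elements which greedy rejects one at a time are also rejected together. The decoy sets in our lower bound adapt the adversarial-partition example of [4].

Multi-round extensions of this approach draw new partitions as they go. Barbosa et al. [6] maintain a pool of selected elements, which they broadcast to all machines while repartitioning in every round. Epasto et al. [7] reach a $1-\epsilon$ fraction of the optimal value with $O(rk\epsilon^{-1/r})$ elements in $r$ rounds, using a new random assignment in each. Like them, we compare the optimum with a union of several local solutions.

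Other methods tolerate arbitrary partitions, at a price that grows with the ground set $V$. Sample-and-prune [8] uses samples of size polynomial in $|V|$ to process a threshold in constantly many rounds. FASTCOVER [9] returns $k\ln Q/(1-\epsilon)$ elements, and its round bound contains a factor $\log(|V|/(mk))$. Assadi and Khanna [10] showed that, on arbitrary partitions and with short messages, even a constant-factor approximation to maximum coverage needs nearly logarithmically many rounds.

Retaining past selections to control conditioning is an idea from random-order streaming [11, 12]. There the random windows are read in turn, whereas here every machine is queried in every round. The difficulty resembles that of reusing a sample in adaptive data analysis [13]. We are not aware of an earlier analysis of iterated GREEDI on a reused random partition.

## 3 The Single-Shuffle Submodular Cover Problem

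Let $f:2^V\to\mathbb N$ be monotone and submodular, with $f(\emptyset)=0$. Write $f(S\mid A)=f(A\cup S)-f(A)$ and $\Delta=\max_v f(\{v\})$. Given an integer $2\le Q\le f(V)$, we seek a small set $A$ with $f(A)\ge Q$. We call $Q-f(A)$ the *gap*. Fix a minimum cover $O$ before partitioning, and let $k=|O|$. Then $k\le Q\le k\Delta$.

The procedure GREEDY$(U,\ell,A)$ picks up to $\ell$ elements of $U$. Each pick has the largest marginal gain given $A$ and the earlier picks. Ties follow a fixed order on $V$, and the procedure stops if no gain is positive. Run on all of $V$ until the quota is met, greedy picks at most $k(1+\ln\Delta)$ elements [2].

**One shuffle.** Each $v\in V$ is assigned to an independent, uniformly random machine $\pi(v)\in[m]$. Machine $p$ stores $V_p=\pi^{-1}(p)$ for the whole run. In a round, every machine sends one message to a coordinator, which broadcasts a reply.

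### 3.1 Naive Approaches Towards Reusing a Partition

One could treat $\pi$ as adversarial, but this gives up the benefit of the shuffle. One could instead apply the guarantee of [4, 5] to $f(\cdot\mid A)$ in each round. That guarantee rests on a symmetry: an optimal element is as likely to be rejected by its own machine as by any other. Conditioning on $A$ destroys this symmetry, and we will see that the guarantee itself can then fail.

## 4 The RECOVER Algorithm

Algorithm 1 has a progress threshold $\theta\in(0,1/2]$ and a memory of $w$ earlier rounds. For $w=0$ it is DISCOVER with GREEDI, where $\theta$ is the product $\alpha\lambda$ of [1]. RECOVER is the case $w=\infty$. Proofs are in the appendix.

**Algorithm 1** Distributed cover with memory $w$

1. Draw $\pi$. Set $A=\emptyset$ and $\ell=1$.
2. In rounds $t=1,2,\dots$, while $f(A)<Q$:
   - (a) Each machine $p$ sends $S_p=$ GREEDY$(V_p,\ell,A)$.
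   - (b) Let $B_t$ contain all elements sent in rounds $t-w,\dots,t$. Compute $S_0=$ GREEDY$(B_t,\ell,A)$.
   - (c) Let $T$ be the first of $S_0,\dots,S_m$ that maximizes $f(T\mid A)$.
   - (d) If $f(T\mid A)\ge\theta\,(Q-f(A))$, *accept* and add $T$ to $A$. Otherwise, *reject* and double $\ell$.
3. Return $A$.

The comparison in step (c) comes from [3] and is omitted in [1]. Our lower bound holds with or without it.

### 4.1 The Cost of Forgetting

A constant-factor subroutine justifies a constant $\theta$. On a reused partition, this choice can be very costly.

**Theorem 4.1.** *Fix $\theta\in(0,1/2]$. For all large $m$ and all $0\le w\le m$, there is a set cover instance with $\mathrm{poly}(m)$ sets and $Q=f(V)\le 2^w\mathrm{poly}(m)$ on which Algorithm 1 returns $\Omega(\theta^4mk)$ sets with probability $1-O(1/m)$. This holds for every fixed tie-breaking order.*

For $w=0$, sequential greedy has ratio $O(\log m)$ on this instance. For $\log m\le w=o(m)$, the theorem shows that even a memory of $\Omega(\log Q)$ rounds can be too short. With other parameters, the construction gives a call of GREEDI that attains only an $O(1/\sqrt\ell)$ fraction of the best gain of $\ell$ elements. Thus a reused random partition can be as bad for one call as an adversarial one.

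### 4.2 Measuring What the Messages Reveal

From now on, let $w=\infty$. The *transcript* $\mathcal H_t$ lists the ordered local runs of the first $t$ rounds, and stays constant after termination.

Consider an element $v\notin B_t$. A local run $S_p$ *passes over* $v$ if each pick beats $v$ at the time it is made and, in case the run stopped early, $f(v\mid A\cup S_p)=0$. This can be checked from the transcript, wherever $v$ is stored. Let $M_t(v)$ be the set of machines whose first $t$ runs all pass over $v$. It contains $\pi(v)$. Define

$$X_t(v)=\begin{cases}m/|M_t(v)|,&v\notin B_t,\\0,&v\in B_t,\end{cases}\qquad\qquad W_t=\sum_{o\in O}X_t(o).$$

So $W_0=k$, and $W_t$ is large when many optimal elements have been nearly located without being sent.

**Lemma 4.2.** *Fix any partition and any round $t$, with current set $A$. Let $G_0=\max_{p\in[m]}f(S_p\mid A)$. For any $C\subseteq V$, with $\gamma=\max_{v\in B_t}f(v\mid A\cup C)$,*

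$$Q-f(A\cup C)\le k\max\{\gamma,\,G_0/\ell\}+2\sqrt{\gamma G_0W_t}.$$

Take $C=S_0$ and $G=f(T\mid A)$. Then $f(C\mid A)\le G$, $G_0\le G$ and $\gamma\le G/\ell$, so

$$Q-f(A)\le G\left(1+\frac k\ell+2\sqrt{\frac{W_t}{\ell}}\right).\tag{1}$$

For $\ell=k$, the trivial bound $W_t\le mk$ gives the familiar $\sqrt m$ loss of [1]. On a random partition, $W_t$ is likely to stay of order $k$ in all rounds at once.

**Lemma 4.3.** *The process $W_t$ is a supermartingale. For every $\beta\ge1$,*

$$\Pr\Big[\sup_t W_t>\beta k\Big]\le\delta(\beta):=\min\big\{1/\beta,\ (e/2^\beta)^{k/m}\big\}.$$

Intuitively, the transcript can exclude half of the possible locations of an element only at an even risk of receiving it. Once received, the element remains available for good.

### 4.3 Matching Sequential Greedy

**Theorem 4.4.** *Let $\beta\ge1$ and $\bar\ell=\max\{8\theta,128\theta^2\beta\}\,k$. With probability at least $1-\delta(\beta)$, RECOVER stops within $\theta^{-1}\ln Q+\log_2(\beta k)+6$ rounds, always has $\ell\le\max\{1,\bar\ell\}$, and returns a cover of size at most*

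$$\Big(k+\bar\ell+2\sqrt{\beta k\bar\ell}\Big)\ln\Delta+k+2\bar\ell .$$

Constant $\theta$ and $\beta$ give size $O(k(1+\ln\Delta))$ in $O(\log Q)$ rounds, in contrast with Theorem 4.1. Substituting $\beta=3$ and $\theta=\epsilon^2/150$ gives the following.

**Corollary 4.5.** *Let $0<\epsilon\le1$ and $\theta=\epsilon^2/150$. With probability at least $1-\min\{1/3,e^{-k/m}\}$, RECOVER returns a cover of size at most $(1+\epsilon)k(1+\ln\Delta)$ in $O(\epsilon^{-2}\log Q)$ rounds. Each machine sends $O(k\log Q)$ elements in total, so the coordinator stores $O(mk\log Q)$.*

The algorithm does not need to know $k$, and its output always meets the quota.

### 4.4 Trading Off Solution Size and Number of Rounds

One shuffle also suffices when there are few rounds and large batches.

**Theorem 4.6.** *Run RECOVER with a fixed $\ell$, accepting every batch. For $\beta\ge1$, with probability at least $1-\delta(\beta)$, the gap after $r$ rounds is at most $(8\beta k/\ell)^rQ$ for every $r$. Here $f$ need not be integral.*

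Taking $\ell=\lceil24k\epsilon^{-1/r}\rceil$ gives value $(1-\epsilon)Q$ with $O(rk\epsilon^{-1/r})$ elements. This is the trade-off of [7], obtained with one copy of the data that is never repartitioned.

## 5 Conclusion

We have shown that DISCOVER can exhaust the randomness of its partition, and that a coordinator which keeps its messages can reuse one partition indefinitely. Our lower bound concerns constant progress thresholds. It does not apply to the more cautious choice $\lambda=1/\sqrt{\min(m,k)}$ in the experiments of [1]. We leave open how well a forgetful coordinator can do under other acceptance rules, and whether the factor $\epsilon^{-2}$ in Corollary 4.5 can be reduced.

# Appendix

### Proof of Theorem 4.1

In one round, a machine holding a valuable *target* will pick that target, then a *key*, and then a *reporter* that names the key. The coordinator selects the reporter but neither of the other two. Later, the reporter makes the machine start with the same key, which leads it to *decoys* that cover the target piece by piece.

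**The instance.** Let $L$ be the power of two with $\theta m/32<L\le\theta m/16$. Put $q=L-2$ and $d=\lfloor\theta q/4\rfloor$, which is at least 2 for large $m$. Indices range over $i\in[q]$, $j\in[m^2]$ and $h\in[d]$, and we call $i$ the *type*.

The elements of $V$ are sets of weighted items, and $f$ is the covered weight. All weights are integers, so replicating items makes the instance unweighted. A *common* set occurs in $m^2$ identical copies. Every other set occurs once.

We use targets $o_i$, keys $z_{ij}$, reporters $y_{ij}$ and decoys $x_{ih}$. For each of the following pairs, create a *tie item* of weight 1 that belongs to both sets:

1. $(o_i,z_{i'j})$ with $i\ne i'$;
2. $(z_{ij},y_{i'j'})$ with $(i,j)\ne(i',j')$;
3. $(z_{ij},x_{i'h})$ with $i\ne i'$.

Let $N$ be the least multiple of $L$ exceeding the number of tie items. Put $D_\nu=2^{w-\nu}\cdot4dN$ for $0\le\nu\le w$. Add the following items:

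- *cells* $c_{ih}$ of weight $N$, items $s_h$ of weight $dN$, and one item $\kappa$ of weight $2dN$;
- items $r_i$ of weight $D_0$;
- for each $\nu\in[w]$, a grid with $L$ rows and $2L$ columns of items of weight $D_\nu/(2L)$.

Let $K$ be one more than the total weight so far. Add *control items* $a_1,\dots,a_L$ of weight $4K$, $b$ of weight $3K$, $b'$ of weight $2K$, and $u_1,\dots,u_{2L}$ of weight $K$. Besides the tie items assigned above, the sets have these contents.

| Set | Contents | Common |
|---|---|---|
| target $o_i$ | $a_1,\dots,a_L,\ c_{i1},\dots,c_{id}$ | no |
| key $z_{ij}$ | $b,\ \kappa$ | no |
| reporter $y_{ij}$ | $b',\ r_i$ | yes |
| decoy $x_{ih}$ | $s_h,\ c_{ih}$ | yes |
| $L$ high fillers | $\{a_i,r_i\}$ for $i\le q$, $\{a_{q+1}\}$, $\{a_{q+2}\}$ | yes |
| $2L$ low fillers | $\{u_1\},\dots,\{u_{2L}\}$ | yes |
| $g_0$ | all tie items | no |
| $g_1$ | $a_1,\dots,a_L,b,b',u_1,\dots,u_L$, all tie items of kind 1 | no |
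| $g_2$ | $a_1,\dots,a_L,b,b',u_{L+1},\dots,u_{2L}$ | no |
| $wL$ row sets | one row of one grid | yes |
| $2L$ column sets | the same column of every grid | no |

Let $Q_0$ be the total weight so far, and let $\rho=\lceil1/(2\theta)\rceil$, so that $1/2\le\theta\rho<1$. Finally, add $\rho L$ *ballast* sets, each consisting of one new item of weight $Q_0$.

The bounds on $|V|$ and $Q$ are immediate. A cover consists of the ballast, $g_0,g_1,g_2$, the targets, $q$ high fillers, one key, $d$ decoys and the column sets. Hence

$$k\le(1/\theta+5)L.\tag{2}$$

**The partition.** Call a target *lonely* if its machine holds no other target and neither $g_1$ nor $g_2$. With probability $1-O(1/m)$:

- every machine holds a copy of each common set and a key of each type;
- $g_1$ and $g_2$ lie on different machines;
- at most $4L^2/m\le\theta L/4$ targets are not lonely.

The first property fails with probability at most $\mathrm{poly}(m)e^{-m}$, and the second with probability $1/m$. For the third, place the targets and $g_1,g_2$ one at a time. Each lands on a machine holding an earlier one with conditional probability at most $L/m$. By the Chernoff bound, this happens at most $2L^2/m$ times, except with probability $e^{-L^2/(3m)}$. Each such collision spoils at most two targets. We assume all three properties from now on.

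**Stage 1: setting the batch size.** Every greedy run takes available ballast first. For $\ell\le L/2$, the gain is at most $LQ_0/2<\theta Q$, so the batch is rejected. For $\ell=L$ and large $m$, the gain is $LQ_0\ge\theta(\rho L+1)Q_0$. Thus $\rho$ rounds with $\ell=L$ are accepted, after which $A$ is exactly the ballast.

**Stage 2: recording locations.** Non-control items now contribute less than $K$ to any gain. In the next round there are three kinds of machines.

- A machine holding $g_1$ or $g_2$ picks it, and then picks $L-1$ low fillers.
- A machine holding neither of these and no target picks the $L$ high fillers. Such a machine exists because $L<m$.
- Any other machine first picks a target $o_i$. Keys now have the largest gains. All keys have equal weight, and those of type other than $i$ have just lost a tie item, so the machine picks some $z_{ij}$. Reporters now have the largest gains, and the same reasoning selects $y_{ij}$. The remaining picks are low fillers.

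Each local run in Stage 1 consisted of ballast followed by a prefix of the run just described. Memory therefore supplies no further useful sets.

The coordinator picks $g_1$ and $g_2$, which cover all control items. After that, a received set containing an uncovered $r_i$ gains at least $D_0\ge4dN$, while every other received set gains less than $(2d+1)N$. The remaining $q$ picks thus cover $r_1,\dots,r_q$. The received reporters have distinct types, and their tie items make them better than the high fillers. Hence *every received reporter is selected, and no target or key is*.

This batch beats each local run, since each local run misses a control item. It is accepted because the control items make up more than half of the gap.

**Stage 3: forgetting.** In the $\nu$-th of the next $w$ rounds, the $L$ disjoint rows of grid $\nu$ have gain $D_\nu\ge4dN$. Every other set has smaller gain; for a column set, the gain is at most $\sum_{\nu'\ge\nu}D_{\nu'}/2<D_\nu$. So every machine sends exactly these rows, and the coordinator selects them. The weight left afterwards is at most

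$$L(D_\nu-4dN)+N\big(qd+(d+1)^2\big)\le LD_\nu,$$

so the batch is accepted. In all later rounds, Stage 2 lies outside the memory.

**Stage 4: hiding the targets.** Only the cells, the $s_h$, the item $\kappa$ and some tie items of kinds 2 and 3 remain uncovered. Consider the machine holding a lonely target $o_i$, in any round up to and including the next accepted one.

Keys gain at least $2dN$, and all other sets gain less than $(d+2)N\le 2dN$. All keys have lost equally many tie items of kind 1. Each has also lost one tie item per reporter in $A$, except that a key whose own reporter is in $A$ has lost one fewer. A reporter in $A$ came from the machine holding its key, and no machine sent two reporters. The only exceptional key on this machine is therefore the $z_{ij}$ it picked in Stage 2, and it picks that key first.

Next, decoys with an uncovered $s_h$ gain at least $(d+1)N$, whereas $o_i$ gains at most $dN$. Decoys of type other than $i$ have just lost a tie item. The next $d$ picks, as far as $\ell$ permits, are thus $x_{i1},\dots,x_{id}$ in some order. After them, $o_i$ has gain zero. So *no lonely target is sent, however large $\ell$ becomes*.

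Let $T$ be the next accepted batch. It contains at most $4L^2/m$ targets, and each of its other sets covers at most one cell. Therefore

$$f(T\mid A)\le N\big(|T|+4dL^2/m+(d+1)^2\big).\tag{3}$$

The gap is at least $qdN$, so acceptance forces

$$|T|\ge\theta qd-\theta Ld/4-(d+1)^2=(1/8-o(1))\,\theta^2q^2 .$$

With (2), this gives $|T|/k=\Omega(\theta^3L)=\Omega(\theta^4m)$. $\square$

**Two variations.** Suppose greedy pads its output with zero-gain picks. A lonely target can then be sent only if $\ell>qd$, since its machine must first cover all the cells. In that case the batch has more than $qd$ sets, and the bound still holds.

For the claim about a single call, take instead a power of two $L=\Theta(m^{2/3})$ and $d=\lceil\sqrt L\rceil$. The stages are unchanged. The first call in Stage 4 has $\ell=L$ and, by (3), gains $O(LN)$. The $q\le\ell$ targets would gain $qdN=\Omega(L^{3/2}N)$.

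### Proof of Lemma 4.2

We build a comparison set from prefixes of the local runs, taking long prefixes from a few machines and short ones from the rest.

Fix $\tau>0$, and rank the machines by a uniformly random permutation $\sigma$ of $[m]$. This randomness is used only in the proof. Let $P_p$ contain the picks of $S_p$ whose gain, when picked, was at least $\tau\sigma(p)$. Greedy gains are nonincreasing, so $P_p$ is a prefix. Put $U=\bigcup_pP_p\subseteq B_t$. A pick of gain $g$ lies in $U$ with probability at most $g/(\tau m)$. Hence

$$\mathbb E|U|\le\sum_{p=1}^m\frac{f(S_p\mid A)}{\tau m}\le\frac{G_0}{\tau}.$$

For $o\in O\setminus B_t$, let $p$ be the machine of smallest rank in $M_t(o)$. Its current run passes over $o$. There are three cases.

1. If $P_p\ne S_p$, the pick following $P_p$ beat $o$, so $f(o\mid A\cup P_p)<\tau\sigma(p)$.
2. If $P_p=S_p$ has $\ell$ picks, the last one beat $o$ and gained at most $G_0/\ell$. So $f(o\mid A\cup P_p)\le G_0/\ell$.
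3. If $P_p=S_p$ stopped early, then $f(o\mid A\cup P_p)=0$.

The expected smallest rank in $M_t(o)$ is $(m+1)/(|M_t(o)|+1)\le X_t(o)$. By submodularity,

$$\mathbb E\,f(o\mid A\cup C\cup U)\le\tau X_t(o)+G_0/\ell .$$

For $o\in O\cap B_t$, this marginal gain is at most $\gamma$. Monotonicity and submodularity also give

$$Q\le f(A\cup C\cup U\cup O)\le f(A\cup C)+\gamma|U|+\sum_{o\in O}f(o\mid A\cup C\cup U).$$

Taking expectations, we obtain

$$Q-f(A\cup C)\le k\max\{\gamma,G_0/\ell\}+\gamma G_0/\tau+\tau W_t .$$

The infimum over $\tau>0$ is the claimed bound. $\square$

### Proof of Lemma 4.3

We show that $Y^F_t=\prod_{v\in F}X_t(v)$ is a supermartingale with respect to $\mathcal H_t$, for every $F\subseteq O$.

Condition on the locations of all elements outside $F$. Consider the *reduced execution*, which has the same $f$ and $Q$ but in which $F$ is removed from the machines. It is now deterministic, and it need not terminate. Let $M'_t(v)$ be the set of machines whose first $t$ runs in this execution pass over $v$. Let $E_t$ be the event that $\pi(v)\in M'_t(v)$ for all $v\in F$. These events decrease with $t$, and

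$$\Pr[E_t]=\prod_{v\in F}\frac{|M'_t(v)|}{m}.$$

We claim that $E_t$ holds exactly when $F\cap B_t=\emptyset$, and that the two executions then agree through round $t$. This follows by induction on $t$. If $E_{t-1}$ fails, an element of $F$ has already been sent. If it holds, both executions start round $t$ in the same state. Each machine then copies its reduced run, unless that run fails to pass over an element of $F$ stored there. At the first such failure, the machine picks an element of $F$. This proves the claim.

Consequently $Y^F_t=1/\Pr[E_t]$ on $E_t$, and $Y^F_t=0$ otherwise. On $E_t$, the transcript takes a single value, which does not occur off $E_t$. Given that transcript, the expectation of $Y^F_{t+1}$ is zero if $\Pr[E_{t+1}]=0$, and otherwise equals

$$\frac{\Pr[E_{t+1}\mid E_t]}{\Pr[E_{t+1}]}=\frac1{\Pr[E_t]}=Y^F_t .$$

Off $E_t$, both variables vanish. Since $Y^F_t$ is a function of $\mathcal H_t$ alone, averaging over the locations outside $F$ gives $\mathbb E[Y^F_{t+1}\mid\mathcal H_t]\le Y^F_t$.

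It follows that both $W_t$ and

$$Z_t=\prod_{o\in O}\Big(1+\frac{X_t(o)}m\Big)=\sum_{F\subseteq O}m^{-|F|}\,Y_t^F$$

are nonnegative supermartingales, with $W_0=k$ and $Z_0\le e^{k/m}$. Also $Z_t\ge2^{W_t/m}$, because $1+x\ge2^x$ on $[0,1]$. Ville's inequality states that a nonnegative supermartingale starting at $z$ ever reaches $a$ with probability at most $z/a$. Applying it to $W_t$ and to $Z_t$ gives the two bounds. $\square$

### Proof of Theorem 4.4

By Lemma 4.3, we may assume that $W_t\le\beta k$ for all $t$.

**Batch size and rounds.** If a round is rejected, (1) gives $1/\theta<1+k/\ell+2\sqrt{\beta k/\ell}$. Since $1/\theta-1\ge1/(2\theta)$, one of the last two terms exceeds $1/(4\theta)$. Hence

$$\ell<\max\{4\theta k,\,64\theta^2\beta k\}=\bar\ell/2 .$$

So $\ell\le\max\{1,\bar\ell\}\le32\beta k$ throughout, and at most $\log_2(\beta k)+5$ rounds are rejected. Each accepted round multiplies the gap by at most $1-\theta$. The gap is an integer, so at most $1+\theta^{-1}\ln Q$ rounds are accepted.

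**Solution size.** If $\ell$ never doubles, the algorithm is sequential greedy, and the bound follows from [2]. Otherwise $\ell\le\bar\ell$ in every round. Put $\Lambda=k+\bar\ell+2\sqrt{\beta k\bar\ell}$. By (1), an accepted round that takes the gap from $\Gamma$ to $\Gamma'>0$ adds at most

$$\ell\le\Lambda\,\frac{\Gamma-\Gamma'}{\Gamma}\le\Lambda\ln\frac{\Gamma}{\Gamma'}$$

elements. The rounds that end with gap at least $k$ therefore add at most $\Lambda\ln(Q/k)\le\Lambda\ln\Delta$ elements in total.

Every selected element gains at least 1. So the accepted rounds that start with gap below $k$, other than the final one, add fewer than $k$ elements in total. At most two accepted rounds remain, and each adds at most $\bar\ell$. $\square$

### Proof of Theorem 4.6

Again assume that $W_t\le\beta k$ for all $t$. Neither lemma uses integrality or the acceptance rule. Consider a round that starts with gap $\Gamma>0$. If $G_0\ge\Gamma$, the round meets the quota, so suppose that $G_0<\Gamma$.

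Let $x_j\Gamma$ be the gap after the first $j$ picks of $S_0$, and let $\gamma_j$ be the largest gain in $B_t$ at that time. If greedy stops early, keep both sequences constant. Lemma 4.2 gives

$$x_j\Gamma\le k\gamma_j+k\Gamma/\ell+2\sqrt{\gamma_j\Gamma\beta k}.\tag{4}$$

Suppose that $x_\ell>8\beta k/\ell$. Then $k/\ell<x_j/8$ and $0<x_j\le1$ for all $j\le\ell$. If we had $\gamma_j\le x_j^2\Gamma/(8\beta k)$, the right side of (4) would be at most

$$\Big(\frac18+\frac18+\frac1{\sqrt2}\Big)x_j\Gamma<x_j\Gamma,$$

which is impossible. Hence $x_{j+1}<x_j-x_j^2/(8\beta k)$ for every $j<\ell$, and so $1/x_{j+1}>1/x_j+1/(8\beta k)$. Summing over $j$ yields $x_\ell<8\beta k/\ell$, a contradiction.

Since $T$ gains at least as much as $S_0$, every round multiplies the gap by at most $8\beta k/\ell$. $\square$
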